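# Acceleration under Relative Gradient Error: A $\log^{-2}\kappa$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a smooth, strongly convex function with condition number $\kappa$ when every gradient carries an adversarial error of relative size $\alpha$. Nesterov's rate is known to survive for $\alpha=O(\kappa^{-1/4})$, and linear-span methods are known to lose it when $\alpha\log\kappa\to\infty$. We show that, for methods that may query a batch of points in each iteration, the threshold is $\log^{-2}\kappa$ up to powers of $\log\log\kappa$. If $\alpha\le c/\log^2\kappa$, a randomized method converges in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations with average batch size $\kappa^{o(1)}$. If $\alpha\log^2\kappa/(\log\log\kappa)^5\to\infty$, no randomized method with a dimension-independent batch size does so. For one query per iteration, our results place the threshold between $\log^{-3}\kappa$ and $\log^{-2+o(1)}\kappa$.

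## 1 Introduction

The gradients used in learning are seldom exact. They are rounded, compressed, or produced by an inner solver that is stopped early. A classical model for such errors [17] asks only that the error be at most a fraction $\alpha$ of the norm of the gradient. The error may be biased, so repeating a query does not remove it.

Gradient descent converges linearly for every $\alpha<1$, but takes on the order of $\kappa\log(1/\varepsilon)$ iterations. With exact gradients, Nesterov's method [16] takes $O(\sqrt\kappa\log(1/\varepsilon))$, but its momentum amplifies errors. Successive analyses have raised the error level known to be compatible with this rate from $\kappa^{-3/4}$ to $\kappa^{-1/4}$. In the other direction, Vasin and Gasnikov [18] recently proved that linear-span methods lose acceleration when $\alpha\log\kappa\to\infty$. They leave open both this gap and the sharpness of their bound. This is the question we address:

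> *How accurate must gradients be for acceleration to be possible?*

We count sequential iterations, which we call rounds, and allow a batch of queries in each. The answer is then $\alpha=(\log\kappa)^{-2+o(1)}$. Our contributions are the following.

- We prove that acceleration is lost slightly above $\alpha=\log^{-2}\kappa$. The bound covers all randomized methods, sequential or batched, with no span assumption. In particular, the level $1/\log\kappa$ of [18] is not the threshold.
- We give a method that attains the accelerated number of rounds for $\alpha\le c/\log^2\kappa$, using $\kappa^{o(1)}$ queries per round on average. The two bounds have the same power of the logarithm.
- We derive consequences for low-precision gradients and for objectives that are not strongly convex.

If batches are forbidden, we show that the power of the logarithm lies in $[2,3]$, but we do not determine it.

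### 1.1 Related Work

**Upper bounds under relative error.** Gradient descent in this model is analyzed in [17, 21], and momentum methods are studied with tools from robust control in [13, 6]. The accelerated rate was obtained for $\alpha\lesssim\kappa^{-3/4}$ in [9, 19] and for $\alpha\lesssim\kappa^{-1/2}$ in [11]. The best sufficient condition recorded in [18] is $\alpha\lesssim\kappa^{-1/4}$; see also [20]. Error accumulation under a different, absolute notion of inexactness is treated in [7].

**Lower bounds.** The closest work is [18], which applies potential theory to quadratics with fixed affine oracles. Our hard function is not quadratic. To pass from a chain-like function to randomized parallel methods, we use the standard random embedding argument [15, 5, 8].

**Algorithmic tools.** Our method builds on linear coupling [3]. It samples a telescoping sum of corrections, as in multilevel Monte Carlo [10], which was applied to proximal points in [4]. Its inner solver combines decreasing regularization [2], recursive regularization [1, 12], and an accelerated inexact proximal scheme [14]. We prove the versions of these tools that we need.

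## 2 Background and Problem Formulation

Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient, and let $\kappa=L/\mu$. We write $x^*$ for the minimizer and $f^*$ for the minimum. An *$(\alpha,b)$-oracle* for $f$ is a fixed Borel map $G$ such that
$$\|G(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|+b\qquad\text{for all }x. \tag{1}$$
Our interest is in $b=0$, which we call an *$\alpha$-oracle*. The additive term is needed because it appears in subproblems.

A *method* knows $\mu,L,\alpha$ and a starting point $x_0$. In each round it submits a finite batch of points and receives the value of $G$ at each. It may use randomness and arbitrary computation. An output $\hat x$ is *$\varepsilon$-accurate* if $f(\hat x)-f^*\le\varepsilon(f(x_0)-f^*)$.

Two examples of $\alpha$-oracles are:

1. **Rounding.** Rounding each coordinate of $\nabla f(x)$ to $p$ significant bits, with unrestricted exponent, gives $\alpha=2^{-p}$.
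2. **Sparsification.** Dropping coordinates that carry at most a fraction $\alpha^2$ of $\|\nabla f(x)\|^2$ gives an $\alpha$-oracle.

## 3 Main Results

Our method repeats a *pass* that halves the expected optimality gap. A pass is an accelerated gradient run that receives delayed corrections from side computations.

A *level-$i$ block* is an integer interval $[j2^i,(j+1)2^i)$. Let $a_i(t)$ be the first point of the level-$i$ block containing $t$. The operator $\Pi_i$ replaces a sequence by its averages over level-$i$ blocks.

The method uses absolute constants $\eta,c_0\le1$ and $\theta\geq 1$, where $\theta$ is a power of two. Let $n=\lceil\log_2(8\theta\kappa)\rceil$, and let $\Lambda$ be the largest power of two not exceeding $c_0/(\alpha n)$. All recursive calls share these values of $n$ and $\Lambda$.

Within a pass, rescale the objective so that $L=1$. Let $N$ be the least power of two with $N^2\ge1/\mu$, let $T=\theta N$, and define $J$ by $2^J=2T$. For $i\ge1$ put
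$$D_i=\Lambda^22^i,\qquad \Gamma_i=nD_i,\qquad \lambda_i=(\Lambda n2^i)^2 .$$
The *depth* $m$ of the pass is the number of indices $i\ge1$ with $\Gamma_i\le N$. Set
$$\gamma_0=1,\quad \gamma_i=\frac1{n2^i}\ \ (1\le i\le m),\quad \gamma_{m+1}=\frac1N,\quad \beta_i=\gamma_i-\gamma_{i+1},\quad w_k=\frac1n+2^{(k-J)/2}.$$

The pass generates sequences $x_t$ and $z_t$. Let $\bar x^i_t$ be the average of $x_s$ over $a_i(t)-2^i<s\le a_i(t)$, where $x_s=x_0$ for $s<0$. The *anchors* $c^i$ are the convex combinations defined by
$$\gamma_ic^i=\sum_{j=i}^m\beta_j\bar x^j+\frac1N\Pi_iz,\qquad 0\le i\le m. \tag{2}$$

**Algorithm 1: one pass.**

**Input:** $x_0$ and independent coins $\xi^i_t\sim\mathrm{Bernoulli}(1/\Gamma_i)$.

For $t=0,\dots,T-1$:

1. Set $z_t=x_0-\eta N\sum_{k=0}^Jw_k\sum_{a_k(t)\le s<t}u_s$.
2. Set $\tilde g^0_t=G(c^0_t)$ and $x_{t+1}=c^0_t-\tilde g^0_t$.
3. Set $u_t=\tilde g^0_t+\sum_{i=1}^m\Gamma_i\,\xi^i_t\,\tilde r^i_{t-D_i}$.

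**Output:** $x^+=\frac1T\sum_{t=1}^Tx_t$.

**Corrections.** The sequences $\tilde g^i,\tilde r^i$ vanish outside $[0,T)$. For $i\ge1$ and a level-$i$ block $I\subset[0,T)$, let $y$ and $c$ be the values of $\Pi_i\tilde g^{i-1}$ and $c^i$ on $I$. Starting from $c$, run the solver `Locate` of Lemma 2 on
$$F_I(x)=f(x)-\langle y,x\rangle+\frac1{2\lambda_i}\|x-c\|^2 .$$
If its output is $\hat p$, set $\tilde r^i=(c-\hat p)/\lambda_i$ and $\tilde g^i=y+\tilde r^i$ on $I$. `Locate` is built from passes of smaller depth. A correction is computed only if a coin selects it or a selected correction depends on it.

**Theorem 1 (Upper bound).** *There are absolute constants $c,C>0$ such that the following holds for $\kappa\ge2$, $0<\alpha\le c/\log^2\kappa$ and $0<\varepsilon\le1/2$. For every $f\in\mathcal F_{\mu,L}$ and every $(\alpha,b)$-oracle, $\lceil\log_2(1/\varepsilon)\rceil$ passes return $\hat x$ with*
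$$\mathbb Ef(\hat x)-f^*\le\varepsilon\,(f(x_0)-f^*)+Cb^2/\mu .$$
*They take at most $C\sqrt\kappa\log(1/\varepsilon)$ rounds, and their expected number of queries is at most*
$$C\sqrt\kappa\,\log(1/\varepsilon)\,\exp\Big(C\sqrt{\alpha\log^3\kappa}\Big).$$

**Theorem 2 (Lower bound).** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $\log^{-2}\kappa\le\alpha\le\log^{-1}\kappa$, $0<\varepsilon\le1/10$ and $Q\in\mathbb N$, and let $d$ be sufficiently large in terms of these. Suppose a randomized method makes at most $Q$ queries and is $\varepsilon$-accurate with probability at least $1/2$ for every $f\in\mathcal F_{\mu,L}$ and every $\alpha$-oracle. Then its worst-case number of rounds is at least*
$$c\,\frac{\sqrt\alpha\,\log\kappa}{(\log\log\kappa)^{5/2}}\;\sqrt\kappa\,\log\frac1\varepsilon .$$

Section 5 outlines both arguments, and Appendices B and C contain the proofs.

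**Remarks.**

a) The average batch size in Theorem 1 is at most $e^{O(\sqrt{\log\kappa})}$. It is $O(1)$ when $\alpha=O(\log^{-3}\kappa)$.

b) Theorem 2 holds for arbitrarily small $\varepsilon$. It therefore limits the linear rate itself, even if a prefactor depending on $\kappa$ is allowed.

c) Randomness serves only to reduce the batch size. Replacing each $\Gamma_i\xi^i_t$ by $1$ gives a deterministic method with the same bound on rounds.

Say that an error level $\alpha(\kappa)$ *admits acceleration* if, for all large $\kappa$ and all $\varepsilon\le1/10$, some method is $\varepsilon$-accurate with probability at least $1/2$ after $O(\sqrt\kappa\log(1/\varepsilon))$ rounds. The implied constant must be uniform, and the number of queries must be bounded independently of $d$.

**Corollary 1 (The threshold).** *The level $\alpha=c/\log^2\kappa$ admits acceleration. No level with $\alpha\log^2\kappa/(\log\log\kappa)^5\to\infty$ does. The level $\alpha=c/\log^3\kappa$ admits acceleration with one query per round.*

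## 4 Consequences for Inexact First-order Methods

### 4.1 Low-precision Gradients

The condition $\alpha\lesssim\kappa^{-1/4}$ asks for about $\frac14\log_2\kappa$ significant bits per coordinate. Exponentially fewer are enough.

**Corollary 2.** *Rounding gradients to $2\log_2\log\kappa+O(1)$ significant bits preserves the accelerated number of rounds. Rounding to $3\log_2\log\kappa+O(1)$ bits also preserves the accelerated expected number of queries.*

This concerns the precision of the gradients only. Iterates are stored exactly.

### 4.2 Smooth Convex Objectives

**Corollary 3.** *Let $f$ be convex and $L$-smooth, with a minimizer within distance $R$ of $x_0$, and let $\mathcal K=LR^2/\varepsilon\ge2$. If $\alpha\le c/\log^2\mathcal K$, then $O(\sqrt{\mathcal K})$ rounds with an $\alpha$-oracle give $\mathbb Ef(\hat x)-f^*\le\varepsilon$.*

## 5 Proof Sketch of Theorems 1 and 2

This section is informal.

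**(i) Measuring an average again.** In an accelerated run, the average of $2^i$ gradients is typically much smaller than a single gradient. The average of their errors need not be. Minimizing $F_I$ finds a point whose own gradient is close to the reported average, and near that point the oracle error is proportional to the small average. The tangent plane there is a valid lower bound on $f$. We replace averaged tangent planes by such single planes, one level at a time, and $\tilde r^i$ records the change in slope.

**(ii) Balancing delay and error.** There are about $n$ levels, so each may lose a fraction $1/n$ of the progress. A level-$i$ correction takes about $\sqrt{\lambda_i}=\Lambda n2^i$ rounds to compute, while the analysis tolerates a delay of $D_i=\Lambda^22^i$. This requires $\Lambda\gtrsim n$. A larger $\Lambda$ makes the side problem more sensitive to errors in $y$, which requires $\alpha\Lambda n\lesssim1$. Both conditions can be met when $\alpha\lesssim n^{-2}$.

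**(iii) A chain with hidden mass.** The gradient of the hard function consists of a probability vector $\pi$ on a chain of length $T$, together with $k$ auxiliary portions of mass $\gamma$ each. The auxiliary mass brings the minimizer closer, so that $\sqrt\kappa\approx T/(\gamma k)$.

While $\pi$ is concentrated on at most $\tau_i$ positions, portion $i$ is spread over $\tau_i/\gamma^2$ unrevealed positions. Its norm is then at most $\gamma^2\|\pi\|$, so an oracle with $\alpha\approx\gamma^2$ can delete it. When $\pi$ is more spread out, a convex penalty switches off and the portion retreats to the first unrevealed position or to revealed ones. Each round therefore reveals one position, and $T\approx k\sqrt{\alpha\kappa}$ with $k$ nearly $\log\kappa$.

## 6 Conclusion and Future Direction

For batched methods, acceleration under relative error ends at $\alpha=(\log\kappa)^{-2+o(1)}$. The lower bound applies equally to sequential methods. Two gaps remain: the powers of $\log\log\kappa$ in Theorem 2, and the exact power of the logarithm for one query per round. In our method, the extra logarithm in the sequential case arises because each correction depends on all the corrections below it.

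## A Organization

Appendix B proves Theorem 1. Appendix C proves Theorem 2 and has its own notation. Appendix D proves the corollaries.

## B Proof of Theorem 1

We prove, by induction on depth, that every pass on a function with condition number at most $\kappa$ satisfies, for every $b\geq 0$,
$$\mathbb Ef(x^+)-f^*\le\tfrac12(f(x_0)-f^*)+C_1b^2/\mu . \tag{3}$$
The absolute constants $\eta,\theta,\epsilon_0,c_0,C_1,C_2,c$ are chosen in this order. The letter $C$ denotes numerical constants that depend on none of them. Every smallness condition on $\alpha$ below follows by taking $c$ small. The algorithm uses finitely many coins, so all expectations are finite.

### B.1 The inner solver

**Lemma 1.** *Let $G$ be an $(\alpha,b)$-oracle for a convex $f$, and let $p$ minimize $F=f-\langle y,\cdot\rangle+\frac\sigma2\|\cdot-c\|^2$. Then*
$$\|\nabla f(x)-\nabla f(p)\|\le\|\nabla F(x)\|,$$
*and $G(x)-y+\sigma(x-c)$ is an $(\alpha,\,b+\alpha\|\nabla f(p)\|)$-oracle for $F$. If $y=0$ and $x^*$ minimizes $f$, then $\|\nabla f(p)\|=\sigma\|p-c\|\le\sigma\|x^*-c\|$.*

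*Proof.* We have $\nabla F(x)=(\nabla f(x)-\nabla f(p))+\sigma(x-p)$, and the two summands have nonnegative inner product. This gives the first claim, and (1) then gives the second. The last follows from $\nabla F(p)=0$ and $F(p)\le F(x^*)$. ∎

**Lemma 2.** *Suppose (3) holds for all condition numbers up to $\kappa'\le\kappa$. There is a procedure `Locate` which, given $x_0$ and an $(\alpha,b)$-oracle for $F\in\mathcal F_{\mu,L}$ with $L/\mu\le\kappa'$, returns $\hat x$ with*
$$\mathbb E\|\hat x-x^*\|^2\le\epsilon_0\|x_0-x^*\|^2+\frac{Cb^2}{\epsilon_0\mu^2}.$$
*It is a sequence of single queries and of passes with condition number at most $\kappa'$. It lasts at most $C_2(\sqrt{\kappa'}+n^2)$ rounds.*

The error bound does not involve $C_1$, which is what allows the induction to close.

*Proof.* Write $R=\|x_0-x^*\|$ and $|X|_2=(\mathbb E\|X\|^2)^{1/2}$. Adding a multiple of $\|\cdot-c\|^2$ with positive coefficient does not increase the condition number, so (3) applies to every function below.

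*Step 1: from distance to gap.* Let $\sigma_j=4^{-j}L$ and $F_j=F+\frac{\sigma_j}2\|\cdot-x_0\|^2$. Obtain $x_j$ from $x_{j-1}$ by three passes on $F_j$, and put $d_j=\mathbb EF_j(x_j)-F^*$. We have $F_j\le F_{j-1}$ and $0\le F_j^*-F^*\le\sigma_jR^2/2$. By Lemma 1 and (3), if $8C_1\alpha^2\le1$ then
$$d_j\le\tfrac18d_{j-1}+\sigma_jR^2+4C_1b^2/\sigma_j .$$
Since $d_0\le LR^2/2$, induction gives
$$d_j\le2\sigma_jR^2+5C_1b^2/\sigma_j . \tag{4}$$
Stop at the last $j$ with $\sigma_j\ge\mu$. The expected gap is then at most $8\mu R^2+5C_1b^2/\mu$.

*Step 2: from gap to gradient.* Let $L/\mu-1\le4^j$ with $j\le n$, and put $K_j=16\sqrt{C_1}(j+1)$. From a point with gap $\Delta$ we find $p$ with
$$|\nabla F(p)|_2\le\tfrac1{30}\sqrt{\mu\Delta}+K_jb .$$
Twenty passes give a point $x'$ whose gap $\Delta'$ satisfies $\mathbb E\Delta'\le2^{-20}\Delta+2C_1b^2/\mu$. If $L\le2\mu$, return $x'$, for which $\|\nabla F(x')\|\le2\sqrt{\mu\Delta'}$.

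Otherwise, recurse from $x'$ on $F'=F+\frac{3\mu}2\|\cdot-x'\|^2$. This divides $L/\mu-1$ by four, and the gap of $F'$ at $x'$ is at most $\Delta'$. By Lemma 1, the minimizer $p'$ of $F'$ satisfies $\|\nabla F(p')\|\le5\sqrt{\mu\Delta'}$, and $\|\nabla F(p)\|\le\|\nabla F'(p)\|+\|\nabla F(p')\|$. Conditionally on $x'$, if $\alpha K_{j-1}\le1$, we get
$$|\nabla F(p)|_2\le11\sqrt{\mu\Delta'}+K_{j-1}b .$$
In both cases Minkowski's inequality gives the claim.

The round counts in Steps 1 and 2 are geometric sums. Together, in $C\theta\sqrt{L/\mu}$ rounds, the two steps produce $p$ with
$$|\nabla F(p)|_2\le\tfrac1{10}\mu R+Kb,\qquad K=C\sqrt{C_1}\,n. \tag{5}$$

*Step 3: removing $K$.* Let $S=\lceil K^2+7/\sqrt{\epsilon_0}\rceil$ and $\lambda=48/(\epsilon_0\mu S^2)\le1/\mu$. Given $y$, apply (5) to $F+\|\cdot-y\|^2/(2\lambda)$, starting at $y$. Let $p^*$ be its minimizer and $p$ the output, and put $g=\nabla F(p)$ and $s=g+(p-y)/\lambda$.

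The strong convexity parameter is $\mu+1/\lambda\le2/\lambda$. If $K\alpha\le1/20$, Lemma 1 gives
$$|s|_2\le\tfrac14\|\nabla F(p^*)\|+Kb\le\tfrac14(|g|_2+|s|_2)+Kb .$$
Hence $|s|_2\le\frac13|g|_2+\frac43Kb$, and
$$\mathbb E\langle g,y-p\rangle=\lambda\,\mathbb E\langle g,g-s\rangle\ge\tfrac\lambda2|g|_2^2-3\lambda K^2b^2 . \tag{6}$$

Put $a_t=\lambda t/8$, $A_t=a_1+\dots+a_t$ and $z_0=x_0$. For $t=1,\dots,S$, let $x_t$ be the output $p$ for $y_t=(A_{t-1}x_{t-1}+a_tz_{t-1})/A_t$, and let $z_t=z_{t-1}-a_tG(x_t)$. Define
$$\Phi_t=A_t(F(x_t)-F^*)+\tfrac12\|z_t-x^*\|^2 .$$
With $g=\nabla F(x_t)$ and $e=G(x_t)-g$, convexity and Young's inequality give
$$\begin{aligned}
\Phi_t-\Phi_{t-1}&\le A_t\langle g,x_t-y_t\rangle-a_t\langle e,z_{t-1}-x^*\rangle+\tfrac12a_t^2\|g+e\|^2\\
&\le A_t\langle g,x_t-y_t\rangle+\Phi_{t-1}/S+a_t^2(\|g\|^2+2S\|e\|^2).
\end{aligned}$$
If $4S\alpha^2\le1$, the last term is at most $2a_t^2\|g\|^2+4Sa_t^2b^2$. Using $2a_t^2\le\lambda A_t/2$, $K^2\le S$ and (6),
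$$\mathbb E\Phi_t\le(1+1/S)\,\mathbb E\Phi_{t-1}+\lambda^2S^3b^2 .$$
Thus $\mathbb E\Phi_S\le\frac32R^2+3\lambda^2S^4b^2$. Since $\Phi_S\ge\mu\lambda S^2\|x_S-x^*\|^2/32$, the point $\hat x=x_S$ has the stated accuracy. The number of rounds is at most $C\theta S\sqrt{1+L\lambda}\le C_2(\sqrt{\kappa'}+n^2)$. ∎

### B.2 The momentum sequence

For sequences indexed by $\mathbb Z$, norms and inner products are summed over time. Let $\mathsf S$ be the shift $(\mathsf Sv)_t=v_{t-1}$.

For the analysis, extend lines 1 and 3 of Algorithm 1 to all $t\in\mathbb Z$. Since $D_i\le T$ for $i\le m$, the sequence $u$ is supported on $[0,2^J)$. Write $z=x_0-\eta Nv$, and set
$$H_k=\sum_{I\text{ of level }k}\Big\|\sum_{t\in I}u_t\Big\|^2,\qquad \mathcal D=\sum_{k=0}^Jw_kH_k,\qquad W=\sum_{k=0}^Jw_k .$$
We have $J+1\le n$, $W\le5$, $\sum_kH_k\le n\mathcal D$ and $\|\sum_tu_t\|^2=H_J\le\mathcal D$.

**Lemma 3.** *The following hold:*
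$$\langle u,v\rangle=\tfrac12(\mathcal D-W\|u\|^2),\qquad \|v\|^2\le CT\mathcal D,\qquad \sum_{j=0}^J2^{-j}\|v-\mathsf S^{2^j}v\|^2\le Cn\mathcal D .$$

*Proof.* Write $v=\sum_kw_kv^k$ with $v^k_t=\sum_{a_k(t)\le s<t}u_s$. Expanding the squares in $H_k$ gives $\langle u,v^k\rangle=\frac12(H_k-\|u\|^2)$, which proves the identity.

On each level-$(k+1)$ block, $v^{k+1}-v^k$ vanishes on the left half. On the right half it equals the sum of $u$ over the left half. Hence
$$\|v^k\|\le B_k:=\sum_{i<k}\sqrt{2^iH_i},\qquad 2^{-j}B_{j+1}^2\le C\sum_{i\le j}2^{(i-j)/2}H_i,$$
where the second bound is Cauchy–Schwarz. Taking $j=J$ proves the bound on $\|v\|^2$.

Let $P^k_t=\sum_{s<a_k(t)}u_s$. For $k\ge j$ we have $v^k=v^j+P^j-P^k$ and $\|P^k-\mathsf S^{2^j}P^k\|^2=2^jH_k$. For $k<j$ we use $\|v^k\|\le B_j$. So for every $k$,
$$\|v^k-\mathsf S^{2^j}v^k\|\le2B_{j+1}+\sqrt{2^jH_k}.$$
It follows that $2^{-j}\|v-\mathsf S^{2^j}v\|^2\le C2^{-j}B_{j+1}^2+C\mathcal D$. Summing over $j$ finishes the proof. ∎

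### B.3 Analysis of a pass

Take $L=1$ and $f^*=0$, and put $f_0=f(x_0)$ and $R=\|x_0-x^*\|$. Strong convexity gives $R^2/N^2\le2f_0$.

**Scheduling.** A level-$i$ side problem has condition number $1+\lambda_i$. Its passes have $N'\le4\Lambda n2^i<\Gamma_i$, so their depth is at most $i-1$. Lemma 2 therefore applies by induction. Each such call lasts at most $3C_2\Lambda n2^i$ rounds.

When a selected level-$i$ block ends, compute the corrections inside it for levels $1,\dots,i$ in order, treating all blocks of one level in parallel. This takes at most $6C_2\Lambda n2^i$ rounds. For small $c$ we have $\Lambda\ge7C_2n$, so this is at most $D_i-2^i$, and the result is ready in time. The pass thus lasts $T$ rounds.

Give each block its own coins for `Locate`, reused if its correction is recomputed. Since $G$ is a fixed map, the iterates are the same as if every correction were computed. We analyze that version.

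Set $\tilde r^0=\tilde g^0$ and
$$\bar u=\tilde r^0+\sum_{i=1}^m\mathsf S^{D_i}\tilde r^i,\qquad \zeta=u-\bar u,\qquad \mathcal X=\|\tilde r^0\|^2+\sum_{i=1}^m\Gamma_i\|\tilde r^i\|^2 .$$
Both $z_t$ and $\bar u_t$ are determined by the blocks' own coins and by the $\xi^i_s$ with $s<t$. So $\zeta$ is a martingale difference sequence. Using $\operatorname{Var}(\Gamma_i\xi^i_t)\le\Gamma_i$ and $\sum_{i\geq1}\Gamma_i^{-1}\le1$, we get
$$\mathbb E\langle\zeta,z-x^*\rangle=0,\qquad \mathbb E\|\zeta\|^2\le\mathbb E\mathcal X,\qquad \mathbb E\|u\|^2\le3\,\mathbb E\mathcal X. \tag{7}$$

**(i) Telescoping the tangent planes.** Let $\ell^0_t$ be the tangent plane of $f$ at $c^0_t$. For $i\ge1$ and $t\in I$, let $\ell^i_t$ be the tangent plane at the exact minimizer $p$ of $F_I$, and put $r^i_t=(c-p)/\lambda_i$. Let $g^i_t$ be the slope of $\ell^i_t$, let $r^0=g^0$, and extend these sequences by zero outside $[0,T)$.

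Optimality of $p$ gives $g^i=\Pi_i\tilde g^{i-1}+r^i$. So the errors satisfy $e^i:=\tilde g^i-g^i=\tilde r^i-r^i$. Define
$$\Gamma_0=\min(N,\Lambda^2n),\qquad \mathcal E=\sum_{i=0}^m\Gamma_i\|e^i\|^2 .$$
Then $\Gamma_{i+1}=2\Gamma_i$ for $i<m$, and $N/2\le\Gamma_m\le N$.

Let $\bar\ell$ be the average of $\ell^{i-1}_t$ over a level-$i$ block $I$, and let $r,\bar e$ be the values of $r^i,\Pi_ie^{i-1}$ on $I$. Since $\bar\ell(p)\le f(p)$,
$$\ell^i(c)-\bar\ell(c)\ge\langle r+\bar e,\,c-p\rangle\ge\tfrac{\lambda_i}2\big(\|r\|^2-\|\bar e\|^2\big). \tag{8}$$

Put $\Sigma=\sum_{t=1}^Tf(x_t)$ and $Z_i=\gamma_i\sum_{t=0}^{T-1}\ell^i_t(c^i_t)$. Smoothness and convexity give, respectively,
$$\Sigma\le Z_0-\tfrac12\|r^0\|^2+\tfrac12\|e^0\|^2,\qquad \sum_{t=0}^{T-1}\ell^i_t(\bar x^i_t)\le\Sigma+2^if_0 .$$
For $i<m$, definition (2) implies
$$\gamma_ic^i=\beta_i\bar x^i+\gamma_{i+1}c^{i+1}+\tfrac1N(\Pi_i-\Pi_{i+1})z.$$
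Apply $\ell^i_t$, sum over $t$, and use (8) with $\gamma_{i+1}\lambda_{i+1}=\Gamma_{i+1}$:
$$Z_i\le\beta_i(\Sigma+2^if_0)+Z_{i+1}-\tfrac{\Gamma_{i+1}}2\big(\|r^{i+1}\|^2-\|e^i\|^2\big)+\tfrac1N\langle g^i,(\Pi_i-\Pi_{i+1})z\rangle .$$
At the top level, $\ell^m_t(x^*)\le0$ gives
$$Z_m\le\beta_m(\Sigma+2^mf_0)+\tfrac1N\langle g^m,z-x^*\rangle.$$
Add these inequalities. We have $\sum\beta_i=1-1/N$, $\sum\beta_i2^i\le2$ and $\|r^i\|^2\ge\frac12\|\tilde r^i\|^2-\|e^i\|^2$. Therefore
$$\frac\Sigma N+\frac{\mathcal X}4\le2f_0+2\mathcal E+\frac{\mathcal R}N,\qquad \mathcal R=\sum_{i<m}\langle g^i,(\Pi_i-\Pi_{i+1})z\rangle+\langle g^m,z-x^*\rangle. \tag{9}$$

**(ii) Bounding $\mathcal R$.** The $\Pi_i$ are orthogonal projections, and $(\Pi_i-\Pi_{i+1})\tilde g^i=\tilde g^i-\tilde g^{i+1}+\tilde r^{i+1}$. Substituting $g^i=\tilde g^i-e^i$ and telescoping,
$$\mathcal R=\langle\bar u,z-x^*\rangle+\sum_{i=1}^m\langle\tilde r^i,z-\mathsf S^{-D_i}z\rangle-\sum_{i<m}\langle e^i,(\Pi_i-\Pi_{i+1})z\rangle-\langle e^m,z-x^*\rangle .$$
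By (7) and Lemma 3, the first term satisfies
$$\frac1N\mathbb E\langle\bar u,z-x^*\rangle\le\mathbb E\Big[\frac{R\sqrt{\mathcal D}}N-\frac\eta2\mathcal D+\frac{\eta W}2\|u\|^2\Big]\le\frac{R^2}{\eta N^2}-\frac\eta4\mathbb E\mathcal D+C\eta\,\mathbb E\mathcal X .$$

For the other three terms we use Cauchy–Schwarz, Lemma 3, and the following facts:

- The $D_i$ are distinct powers of two below $2^J$, and $nD_i=\Gamma_i$.
- Jensen's inequality gives $\|(\Pi_i-\Pi_{i+1})v\|\le\|v-\mathsf S^{2^i}v\|$, and $n2^i\le\Gamma_i$ for $i<m$.
- The sequence $e^m$ is supported on $[0,T)$, and $\|e^m\|^2\le2\mathcal E/N$.

After division by $N$, these three terms sum to at most
$$C\eta\sqrt{\mathcal D}\big(\sqrt{\mathcal X}+\sqrt{\theta\mathcal E}\big)+\sqrt{2\theta\mathcal E}\,\frac RN\le\frac\eta8\mathcal D+C\eta\mathcal X+C\theta\mathcal E+\frac{R^2}{N^2}.$$
For a small numerical constant $\eta$, (9) now becomes
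$$\mathbb E\Big[\frac\Sigma N+\frac{\mathcal X}8+\frac{\eta\mathcal D}8\Big]\le\frac{Cf_0}\eta+C\theta\,\mathbb E\mathcal E. \tag{10}$$
Choose $\theta$ so that the first term on the right is at most $\theta f_0/2$.

**(iii) Bounding $\mathcal E$.** The inputs of a block's side problem are independent of that block's own coins. Lemmas 1 and 2 therefore give, for $i\ge1$,
$$\mathbb E\|e^i\|^2\le\epsilon_0\,\mathbb E\|r^i\|^2+\frac C{\epsilon_0}\big(Tb^2+\alpha^2\,\mathbb E\|g^i\|^2\big).$$
By (1), the same holds for $i=0$ without the first term on the right. Substitute $r^i=\tilde r^i-e^i$ and $g^i=\tilde g^i-e^i$, and absorb the resulting small multiples of $\mathbb E\|e^i\|^2$. Since $\alpha^2\Gamma_i\le c_0^22^i/n$ and $\sum_{i\le m}\Gamma_i\le2N$,
$$\mathbb E\mathcal E\le4\epsilon_0\,\mathbb E\mathcal X+\frac C{\epsilon_0}\Big(NTb^2+\frac{c_0^2}n\sum_{i=0}^m2^i\,\mathbb E\|\tilde g^i\|^2\Big). \tag{11}$$

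It remains to bound the last sum. From $\tilde g^i=\sum_{l\le i}\Pi_i\tilde r^l$ we get
$$\tilde g^i-\Pi_i\bar u=\sum_{1\le l\le i}\Pi_i(1-\mathsf S^{D_l})\tilde r^l-\sum_{l>i}\Pi_i\mathsf S^{D_l}\tilde r^l .$$
The $l$-th term has norm at most $2\sqrt{D_l/2^i}\,\|\tilde r^l\|$. This is immediate if $D_l\ge2^i$, which covers $l>i$. If $D_l<2^i$, the sum of $(1-\mathsf S^{D_l})\tilde r^l$ over a level-$i$ block involves only the last $D_l$ entries of that block and of the previous one, and Cauchy–Schwarz gives the bound. As $m\le n$, it follows that $2^i\|\tilde g^i-\Pi_i\bar u\|^2\le4\mathcal X$.

We also have $2^i\|\Pi_iu\|^2=H_i$. By orthogonality of martingale differences, $2^i\,\mathbb E\|\Pi_i\zeta\|^2=\mathbb E\|\zeta\|^2\le\mathbb E\mathcal X$. Hence
$$\frac1n\sum_{i=0}^m2^i\,\mathbb E\|\tilde g^i\|^2\le3\,\mathbb E[\mathcal D+5\mathcal X].$$

Insert this into (11). Choose $\epsilon_0$, and then $c_0$, so small that the resulting $\mathcal X$ and $\mathcal D$ terms are absorbed by the left side of (10). Dividing by $\theta$ and using $N^2\le4/\mu$,
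$$\mathbb Ef(x^+)\le\frac{\mathbb E\Sigma}T\le\frac{f_0}2+\frac{C\theta}{\epsilon_0}\,\frac{b^2}\mu .$$
This is (3) with $C_1=C\theta/\epsilon_0$. A pass of depth zero makes no call to `Locate`, so the same argument gives the base case. Iterating (3) proves the accuracy and round bounds of Theorem 1.

### B.4 The number of queries

Let $\Omega_m$ be the supremum, over passes of depth at most $m$, of the expected number of queries divided by the number of rounds. Level $i$ is selected at most $T/\Gamma_i$ times in expectation. Each selection makes $2^{i-l}$ calls at level $l\le i$, each with expected cost at most $3C_2\Lambda n2^l\Omega_{l-1}$. Thus
$$\Omega_m\le1+s^2\sum_{i=1}^m\sum_{l=1}^i\Omega_{l-1},\qquad s^2=\frac{3C_2}\Lambda\le1 .$$
Let $\varrho=1+2s\le3$. If $\Omega_l\le\varrho^l$ for $l<m$, the right side is at most $1+\frac\varrho4(\varrho^m-1)\le\varrho^m$. Hence $\Omega_m\le e^{2sn}$. Since $1/\Lambda\le2\alpha n/c_0$, we have $sn=O(\sqrt{\alpha\log^3\kappa})$, which completes the proof. ∎

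## C Proof of Theorem 2

### C.1 The chain function

Fix integers $k\ge10$ and $A\in[k,k^3]$. For $1\le i\le k$ put
$$\gamma=A^{-1/2},\qquad \tau_i=k^{10i},\qquad M_i=A\tau_i,\qquad K_i(t)=e^{-t^2/\tau_i^2}.$$
Then $\gamma^2M_i=\tau_i$, $\gamma^2k\le1$, and $M_{i-1}\le k^{-7}\tau_i$ for $i\geq2$. Let $T$ be a positive multiple of $M_k$, and let $\beta=\gamma k/\sqrt{3T}\le1$.

Partition $\{1,\dots,T\}$ into consecutive *level-$i$ cells* of length $M_i$. These partitions are nested. For a level-$i$ cell $B$, let $B^+$ be the interval of length $3M_i$ with the same left endpoint.

A *configuration* consists of a probability vector $(\pi_0,\pi_1,\dots,\pi_T)$ and, for each cell $B$, a nonnegative vector $\nu^B$ supported on $B^+$ with total mass $m_B=\sum_{s\in B}\pi_s$. Write
$$\pi=(\pi_1,\dots,\pi_T),\qquad \nu=\gamma\sum_B\nu^B\in\mathbb R^{3T},\qquad g=(\beta\pi_0,\pi,\nu).$$
The total mass of $\nu$ is $\gamma k(1-\pi_0)$, so $\gamma\nu_p\le1$ for all $p$. The coordinates of $g$ that hold $\pi_s$ and $\nu_s$ have *position* $s$. The first coordinate has position $0$, and $e_0$ is its unit vector. We write $x_{>u}$ for the part of $x$ at positions above $u$.

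For a level-$i$ cell $B$, define
$$I_B=\sum_{s,s'\in B}\pi_s\pi_{s'}K_i(s-s'),\qquad S_B=\frac{I_B}{m_B+1/k},\qquad V_B=\sum_p\Big(\nu^B_p-\frac{m_B}{M_i}\Big)_+ .$$
The *penalty* of $B$ is $20\tau_i(V_B+S_B-m_B)_+$. Put
$$c_s=100\,s\log k+100\sum_{i=1}^k\tau_i\Big\lfloor\frac{s-1}{M_i}\Big\rfloor,$$
$$\Psi=\sum_{s=1}^Tc_s\pi_s+16\gamma\sum_pp\,\nu_p+(\text{sum of all penalties}),$$
$$h(x)=\max_{\text{configurations}}\Big\{\langle g,x\rangle-\tfrac12\|g\|^2-\Psi\Big\}.$$

The Gaussian kernel is positive semidefinite, so $S_B$ is a convex quadratic-over-linear function. Thus $\Psi$ is nonnegative, continuous and convex on the polytope of configurations. It follows that $h$ is the conjugate of a closed $1$-strongly convex function of $g$. So $h$ is convex and $1$-smooth, and $\nabla h(x)$ is the vector $g$ of any maximizing configuration.

**Lemma 4.** *Let $H=200\,T\log k$. Then $\nabla h(0)=\beta e_0$, and $\|\nabla h(x)\|^2\ge\beta^2/2$ for all $x$. If $0\le u\le T$ and $x$ vanishes at all positions $\ge u$, then*
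$$h(x)\ge-H,\qquad \|\nabla h(x)_{>u}\|\le4\gamma^2\|\nabla h(x)\| .$$

*Proof.* At $x=0$ the objective is at most $-\frac12\beta^2\pi_0^2-c_1(1-\pi_0)$. This bound is maximized only at $\pi_0=1$, where it is attained. For every configuration, Cauchy–Schwarz on $\nu$ gives
$$\|g\|^2\ge\beta^2\pi_0^2+\beta^2(1-\pi_0)^2\ge\beta^2/2 .$$
The configuration with all mass at position $T$ has $\langle g,x\rangle=0$ and $\frac12\|g\|^2+\Psi\le100T\log k+137T\le H$. This proves $h(x)\ge-H$.

For the last claim we may assume $u\ge1$. Fix a maximizing configuration, and call $\frac12\|g\|^2+\Psi$ its *loss*. Moving a small mass $\delta$ among positions $\ge u$ leaves $\langle g,x\rangle$ unchanged, so it cannot decrease the loss. All rates below are one-sided derivatives at $\delta=0$.

*Step 1: $\pi_s=0$ for $s>u$.* Suppose $\pi_s>0$ for some $s>u$, and move mass $\delta$ from $s$ to $s-1$. Call level $i$ *crossed* if $s-1$ and $s$ lie in different level-$i$ cells $B$ and $B'$. At each crossed level, multiply $\nu^{B'}$ by $1-\delta/m_{B'}$ and add $\delta$ to $\nu^B_s$. The result is a configuration.

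The term $\sum c_s\pi_s$ decreases at rate $100\log k+100\sum_{\text{crossed}}\tau_i$. The term $\sum p\nu_p$ does not increase, and $\frac12\|\pi\|^2$ increases at rate at most $1$.

At a crossed level, $V_{B'}$ does not increase and $V_B$ increases at rate at most $1$. The partial derivatives of $S_B$ and $S_{B'}$ lie in $[-1,2]$. So the two penalties increase at total rate at most $80\tau_i$. This level adds at most $\gamma\nu_s\le1$ to the rate of $\frac12\|\nu\|^2$.

For the other levels, let $B_i$ be the level-$i$ cell containing $s$, with $B_0=\emptyset$. Only $I_{B_i}$ changes. The difference $|K_i(s-1-s')-K_i(s-s')|$ is always at most $1/\tau_i$. For $s'\in B_{i-1}$ it is at most $2M_{i-1}/\tau_i^2\le1/(k\tau_i)$. These penalties therefore increase at total rate at most
$$40\sum_{i=1}^k\Big(\frac1k+\frac{m_{B_i}-m_{B_{i-1}}}{m_{B_i}+1/k}\Big)\le40\big(1+\log(k+1)\big).$$
Since $1+40(1+\log(k+1))<100\log k$, the loss decreases, a contradiction.

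*Step 2: $\nu_u\le15\gamma$.* Call a cell *live* if $u\in B^+$. There are at most three live cells per level. By Step 1, only they can place mass at positions $\ge u$. Let
$$N_i=\{s\ge1:\ u-3M_i<s\le u\},\qquad N_0=\emptyset,\qquad a_i=\pi(N_i\setminus N_{i-1}).$$
Then $\sum_ia_i\le1$, and the $\pi$-mass of a live level-$i$ cell $B$ lies in $N_i$.

Write $m=m_B$ and $m'=\pi(B\cap N_{i-1})\ge m-a_i$. The kernel $K_i$ is at least $1-1/k$ on pairs from $N_{i-1}$, so
$$S_B\ge\frac{m'^2}{m+1/k}-\frac1k\ge2m'-m-\frac2k .$$
Hence $m-S_B\le2a_i+2/k$.

Suppose $\nu^B_u>2a_i+3/k$. Then $\nu^B_u>m/M_i$ and $V_B>m-S_B$, so the penalty of $B$ is positive. Also $m>a_i$, so $B$ meets $N_{i-1}$, and hence $(u,u+M_i]\subset B^+$. Some $p$ in this interval has $\nu^B_p<m/M_i$.

Moving mass of $\nu^B$ from $u$ to $p$ lowers the penalty at rate $20\tau_i$. It raises the rest of the loss at rate at most $16\gamma^2M_i+1=16\tau_i+1$, a contradiction. Therefore
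$$\nu_u\le3\gamma\sum_{i=1}^k(2a_i+3/k)\le15\gamma .$$

*Step 3: the tail.* Let $w^B=\nu^B_{>u}$, and suppose $w^B_p>0$ for a level-$i$ cell $B$. Moving mass of $\nu^B$ from $p$ to $u$ lowers $16\gamma\sum p\nu_p$ at rate at least $16\gamma^2$. By Step 2, it raises $\frac12\|\nu\|^2$ at rate at most $15\gamma^2$. So it must raise the penalty. This forces both $\nu^B_p\le m_B/M_i$ and $V_B+S_B\ge m_B$.

Since $m_B-V_B=\sum_p\min(\nu^B_p,m_B/M_i)$, we obtain
$$\|w^B\|_\infty\le m_B/M_i,\qquad \|w^B\|_1\le S_B,\qquad \|w^B\|^2\le I_B/M_i .$$

Let $w^i$ be the sum of the $w^B$ at level $i$. The matrix $(K_i(s-s'))$ has entries in $[0,1]$ and row sums at most $2\tau_i$. Splitting $N_i$ into $N_{i-1}$ and its complement,
$$\|w^i\|^2\le\frac3{M_i}\Big(2\pi(N_{i-1})^2+4\tau_i\sum_{s\in N_i\setminus N_{i-1}}\pi_s^2\Big).$$
We have $\pi(N_j)^2\le3M_j\|\pi\|^2$, so $\sum_i\|w^i\|^2\le13\gamma^2\|\pi\|^2$. For $j<i$,
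$$\langle w^j,w^i\rangle\le\frac{\pi(N_j)\,\pi(N_i)}{M_i}\le3\sqrt{M_j/M_i}\,\|\pi\|^2 .$$
The cross terms thus contribute at most $12k^{-4}\|\pi\|^2\le2\gamma^2\|\pi\|^2$ to $\|\sum_iw^i\|^2$. Therefore $\|\nu_{>u}\|=\gamma\|\sum_iw^i\|\le4\gamma^2\|\pi\|$. Together with Step 1, this proves the lemma. ∎

### C.2 Strong convexity and small $\varepsilon$

Let $\mu=\beta^2/(8H)$ and $F=h+\frac\mu2\|\cdot\|^2$. Suppose $x$ vanishes at all positions $\ge T$, and let $g=\nabla h(x)$. Then $\langle g,x\rangle\ge h(x)\ge-H$, so
$$\|\nabla F(x)\|^2\ge\|g\|^2-2\mu H\ge\tfrac12\|g\|^2\ge\beta^2/4 . \tag{12}$$
The minimizer satisfies $x^*=-\nabla h(x^*)/\mu$, which gives $F^*\le-\|\nabla h(x^*)\|^2/(2\mu)\le-2H$. Therefore
$$F(x)-F^*\ge H,\qquad F(0)-F^*\le\frac{\beta^2}{2\mu}=4H. \tag{13}$$

Given $\kappa$ and $\alpha$, choose
$$k=\Big\lfloor\frac{\log\kappa}{30\log\log\kappa}\Big\rfloor,\qquad A=\lceil24/\alpha\rceil,\qquad \rho=\alpha/16 .$$
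For large $\kappa$ we have $k\ge10$, $k\le A\le k^3$ and $M_k\le k^3\kappa^{1/3}$. Let $T$ be the largest multiple of $M_k$ for which
$$1+\frac1\mu=1+\frac{4800\,T^2\log k}{\gamma^2k^2}\le\kappa .$$
Then $T\ge c\sqrt{\alpha\kappa}\,\log\kappa/(\log\log\kappa)^{3/2}$. Let $J$ be the largest integer with $\rho^{2(J-1)}\ge10\varepsilon$. Then $J\ge c\log(1/\varepsilon)/\log\log\kappa$. It suffices to prove a lower bound of $D=J(T+1)$ rounds.

Take $J$ scaled copies:
$$\mathbf h(x^1,\dots,x^J)=\sum_{j=1}^J\rho^{2(j-1)}h(x^j/\rho^{j-1}),\qquad \mathbf F=\mathbf h+\tfrac\mu2\|\cdot\|^2 .$$
The condition number of $\mathbf F$ is at most $\kappa$, so a constant multiple of it has the prescribed smoothness and strong convexity parameters.

Divide the coordinates of each copy into $T+1$ groups: one for each position $0,\dots,T-1$, and one for all remaining positions. Order the groups copy by copy. Let $P_r$ project onto the first $r$ groups, with $P_{D+1}=P_D$ the identity.

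Suppose $x=P_rx$ with $r<D$, and write $r=(j-1)(T+1)+u$ with $0\le u\le T$. Copy $j$ vanishes at positions $\ge u$, and the later copies vanish entirely. By (12), the gradient of $\mathbf F$ in copy $j$ has norm at least $\rho^{j-1}\beta/2$. The gradients of the later copies have total norm at most $2\rho^j\beta$. Lemma 4, (12) and (13) now give
$$\|(1-P_{r+1})\nabla\mathbf h(x)\|\le(4\sqrt2\gamma^2+4\rho)\|\nabla\mathbf F(x)\|\le\tfrac\alpha2\|\nabla\mathbf F(x)\|, \tag{14}$$
$$\|\nabla\mathbf F(x)\|\ge\rho^{J-1}\beta/2,\qquad \mathbf F(x)-\mathbf F^*\ge\rho^{2(J-1)}H\ge2\varepsilon\,(\mathbf F(0)-\mathbf F^*). \tag{15}$$

### C.3 Randomized and batched methods

By translation, take $x_0=0$. Let $d_0$ be the number of variables of $\mathbf h$. Let $U\in\mathbb R^{d\times d_0}$ have uniformly random orthonormal columns, and put
$$f_U(x)=\mathbf h(U^\top x)+\tfrac\mu2\|x\|^2 .$$
For a small $\delta>0$, let $r(x)$ be the last group on which $U^\top x$ has norm greater than $\delta\|x\|$, or $0$ if there is none. With $r=r(x)$, define
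$$G_U(x)=UP_{r+1}\nabla\mathbf h(P_rU^\top x)+\mu x .$$

**Validity of the oracle.** If $r=D$, the answer is exact. Otherwise let $x'=x-U(1-P_r)U^\top x$, so that $\|x-x'\|\le\delta\sqrt D\|x\|$. We have $\|\nabla f_U(x')\|\ge\|\nabla\mathbf F(P_rU^\top x)\|$. By (14) and smoothness,
$$\|G_U(x)-\nabla f_U(x)\|\le\tfrac\alpha2\|\nabla f_U(x')\|+\|x-x'\| .$$
The norm $\|\nabla f_U(x')\|$ is bounded below by a positive constant, by (15). It is also at least $\mu\|x'\|-\sup\|\nabla\mathbf h\|$, and this supremum is finite. Hence $\|x'\|\le C'\|\nabla f_U(x')\|$, with $C'$ independent of $d$, $U$ and $\delta$.

For small $\delta$, independent of $d$, we thus have $\|x-x'\|\le\frac\alpha8\|\nabla f_U(x')\|$. The error is then at most $\frac{5\alpha}8\|\nabla f_U(x')\|$, while $\|\nabla f_U(x)\|\ge\frac34\|\nabla f_U(x')\|$. So $G_U$ is an $\alpha$-oracle.

**Accurate points have $r(x)=D$.** All $\varepsilon$-accurate points lie in a ball whose radius is independent of $d$. On that ball, $f_U$ is Lipschitz with a constant independent of $d$. If $r(x)<D$, then (15) shows that $x'$ has at least twice the permitted gap. After decreasing $\delta$ if necessary, $x$ is therefore not $\varepsilon$-accurate.

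**Each round reveals one group.** Consider a method with $R<D$ rounds, and count its output as a query in round $R+1$. Run it against a modified oracle which, in round $t$, computes $r(x)$ from the first $t-1$ groups only. Enforce its limits on queries and rounds in this run as well.

The queries of round $t$ then depend only on the method's coins and on the columns of $U$ in the first $t-1$ groups. Conditionally on these, each remaining column is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. By Markov's inequality, a query of round $t$ has $r(x)\ge t$ with conditional probability at most $d_0/(\delta^2(d-d_0))$.

There are at most $Q+1$ queries. For large $d$, with probability greater than $1/2$, every query in every round $t$ therefore satisfies $r(x)\le t-1$. On this event the modified run coincides with the run against $G_U$, and the output has $r(\hat x)\le R<D$. Hence the method fails with probability greater than $1/2$ for some $U$. ∎

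## D Proofs of Corollaries

**Corollary 1.** For the first claim, apply Theorem 1 with accuracy $\varepsilon/2$ and use Markov's inequality. The number of queries has a deterministic bound independent of $d$, obtained by selecting every correction.

For the second claim, apply Theorem 2 at the level $\min(\alpha,1/\log\kappa)$. An oracle for this level is also an $\alpha$-oracle, and the factor multiplying $\sqrt\kappa\log(1/\varepsilon)$ tends to infinity.

For the third, apply Theorem 1 with accuracy $\varepsilon/4$ and make the queries one at a time. Stop if their number exceeds four times the bound on its expectation. Each of the two causes of failure has probability at most $1/4$. ∎

**Corollary 2.** Apply Theorem 1 with $\alpha=2^{-p}$, where $p$ is the number of significant bits. ∎

**Corollary 3.** The derivation of (4) does not use strong convexity of the original objective. Run Step 1 of Lemma 2 with $b=0$ up to the first $j$ with $2\sigma_jR^2\le\varepsilon$. Stage $j$ has condition number $1+4^j\le1+8\mathcal K$, so (3) applies after decreasing $c$. The total number of rounds is $\sum_jO(2^j)=O(\sqrt{\mathcal K})$. ∎
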